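# The Price of Quasiconvexity in Fitting Equally Spaced Exponential Decays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TAC method fits $a\exp(kt)+b$ without an initial guess because the max-norm error is quasiconvex in $k$. We determine what this property costs for $n$ equally spaced observations with white Gaussian noise. Every norm that has it multiplies the linearized risk of least squares, at some rate, by a factor of order at least $\log\log n$. An explicit norm, built from differences of order one half, attains this order. The construction also handles a constant plus $m$ decays with nonnegative amplitudes, whenever $n\ge 2m+2$. For every dataset, all local minima are global and the rates can be found by nested unimodal searches. The risk is within a factor $C\log^3(2m)$ of the minimax risk, with no separation of the rates and no bound on the amplitudes.

## 1. Introduction

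This paper has two goals, and both come from the work of Cabello Sánchez, Fernández Torvisco and Arias [1,2]. Their algorithm TAC finds the rate of a decay by refining a grid. Its guarantee concerns one exponential and the max-norm, whereas the economic applications in [1] measure the error by sums of squares. The first goal is to find out how close to least squares a norm can come while keeping the guarantee. The second is to obtain both the guarantee and the accuracy for several decays.

Sections 2 and 3 contain the obstructions, for symmetric and for general norms. Section 4 studies the sign properties of a new norm, and Section 5 uses them to rule out spurious local minima. Sections 6 and 7 measure the accuracy of the resulting fit.

Throughout, the data $T\in\mathbb R^n$ are observed at times $t=1,\dots,n$. We write $z=\exp(k)$ and $\mathfrak e(z)=(z^{t-1})_{t=1}^n$, and we also call $z$ a rate. A function $E$ on an interval is *quasiconvex* if $E(y)\le\max\{E(x),E(z)\}$ whenever $x<y<z$.

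**Definition 1.** A norm on $\mathbb R^n$ is a *TAC norm* if
$$E_T(z)=\min_{a,b\in\mathbb R}\|T-a\mathfrak e(z)-b\mathbf 1\|$$
is quasiconvex on $(0,1)$ for every $T$.

The max-norm is a TAC norm [2]. To compare norms when the signal is strong, one replaces the model by its tangent space $V_z=\operatorname{span}\{\mathbf 1,\mathfrak e(z),\mathfrak e'(z)\}$.

**Definition 2.** For $\xi\sim N(0,I_n)$, the *linearized risk* of a norm is
$$\rho=\sup_{0<z<1}\mathbb E\max\{\|g\|_2^2: g\text{ is a best approximation to }\xi\text{ from }V_z\text{ in that norm}\}.$$

The Euclidean norm has $\rho=3$.

For several decays, put $\mathfrak u(z)_t=\sum_{s=t}^{n-1}z^{s-1}$, with $0^0=1$, and let $\mathcal E_m$ be the set of vectors
$$f=b\mathbf 1+\sum_{i=1}^m a_i\mathfrak u(z_i),\qquad a_i,b\in\mathbb R,\quad z_i\in[0,1].\tag{1}$$
Let $\mathcal E_m^+$ be the subset with all $a_i\ge0$. Since $\mathfrak e(z)=(1-z)\mathfrak u(z)+z^{n-1}\mathbf 1$, these are the usual sums of decays, together with the limit cases $k\to-\infty$ and $k\to0$ of [1].

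Write $(1-x)^{1/2}=\sum\eta_jx^j$. For $M\ge3$, our norm is defined by
$$(Hr)_s=\sum_{j=0}^{n-s}\eta_jr_{s+j},\qquad w(x)=\frac{x}{1+x^M},$$
$$(\Phi r)_i=\sum_{s=1}^n w\Big(\frac{s}{i+1/2}\Big)(Hr)_s\quad(1\le i\le n),\qquad \|r\|_M=\|\Phi r\|_\infty .$$

The main results are the following.

- For $n\ge5$, every permutation-invariant TAC norm has the error function of the max-norm, up to a constant factor (Theorem 1).
- For large $n$, every TAC norm has $\rho\ge c\log\log n$ (Theorem 2). For a suitable constant $M$, $\|\cdot\|_M$ is a TAC norm with $\rho\le C\log\log n$ (Corollary 1 and Theorem 5).
- For $n\ge2m+2$ and every $T$, the best approximation from $\mathcal E_m^+$ in $\|\cdot\|_M$ is unique, and every local minimizer over the parameters yields it (Theorem 3).
- For a suitable $M$ of order $m^4$, its risk under white Gaussian noise of variance $\sigma^2$ is at most $C\log^3(2m)$ times the minimax risk. For fixed $m$, both have order $\sigma^2\log\log n$ (Theorem 5).

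**Remark 1.** Braess proved uniqueness for positive exponential sums in the max-norm and developed the theory for totally positive kernels [3,4]. Section 5 adapts his alternation arguments. What is new is a norm that keeps this structure and is statistically accurate, together with a lower bound valid for all norms.

On the statistical side, sums of complex exponentials can be denoised with risk of order $m$ times powers of $\log n$, see [5] for separated frequencies and [6] in general. Those results concern other estimators, not the local minima of an $m$-term fit. Basins of convexity such as those in [7] are local, whereas Theorem 3 is global and holds for all data. Iterated logarithms in minimax rates are known for piecewise constant signals [8].

**Remark 2.** Equal spacing is used in the proofs. We do not know whether some growth in $m$ of the factor $\log^3(2m)$ is unavoidable. The constants have not been optimized, and we report no numerical experiments.

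The letters $c,C$ denote positive absolute constants that may change from line to line. A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if they are all positive.

## 2. Symmetric norms

We begin with a necessary condition on TAC norms, and then apply it to norms that treat all observations alike. Given a norm, let $q(r)=\min_b\|r-b\mathbf 1\|$. This seminorm is positive and differentiable almost everywhere.

**Lemma 1.** *Consider a TAC norm, and let $q$ be positive and differentiable at $T$, with gradient $\phi$. Then $\phi\cdot\mathfrak e(z)$ has a constant sign $\kappa\in\{-1,1\}$ on $(0,1)$, and every optimal $a$ in $E_T(z)$ has sign $\kappa$.*

*Proof.* The convex function $a\mapsto q(T-a\mathfrak e(z))$ has derivative $-\phi\cdot\mathfrak e(z)$ at $0$. If this vanishes, then $E_T(z)=q(T)$. Otherwise $E_T(z)<q(T)$, and the optimal $a$ have the sign of $\phi\cdot\mathfrak e(z)$. The polynomial $\phi\cdot\mathfrak e(z)$ is nonzero because $\phi\cdot T=q(T)>0$. A root in $(0,1)$ would therefore be a strict local maximum of $E_T$. ∎

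**Theorem 1.** *Let $n\ge5$. A norm invariant under permutations of the coordinates is a TAC norm if and only if $q(r)$ is a constant multiple of $\max r-\min r$. In particular, no $\ell_p$ norm with $p<\infty$ is a TAC norm.*

*Proof.* The condition makes $E_T$ a multiple of the max-norm error, so it is sufficient by [2].

Conversely, let $\phi$ be a gradient as in Lemma 1. Its entries add up to $0$, and every rearrangement of $\pm\phi$ is also such a gradient. Suppose that it has at least three nonzero entries. We may assume that $\phi_1>0$ has the least modulus among them and that $\phi_2\le\dots\le\phi_n$. Then $\phi_2\le-\phi_1$. There must be a second positive entry, so $\phi_n\ge\phi_1$.

The partial sums $S_j=\phi_1+\dots+\phi_j$ form a convex sequence for $j\ge1$, with $S_2\le0$ and $S_{n-1}\le-S_1$. Hence $S_j<0$ for $2<j<n$, and $\sum_{j<n}S_j<0$ because $n\ge5$. Thus
$$\phi\cdot\mathfrak e(z)=(1-z)\sum_{j<n}S_jz^{j-1}$$
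changes sign on $(0,1)$, against Lemma 1.

So each gradient has exactly two nonzero entries, $\lambda$ and $-\lambda$. Let $\Lambda$ be the supremum of these $|\lambda|$. By symmetry, $q(r)\ge\Lambda(\max r-\min r)$. The reverse inequality holds almost everywhere, since $q(r)=\nabla q(r)\cdot r$, and then everywhere by continuity. ∎

The only remaining symmetric choice makes very poor use of noisy data.

**Proposition 1.** *Let $T\sim N(0,\sigma^2I_n)$, so that the signal is $0$. For large $n$, any best max-norm approximation $f\in\mathcal E_m^+$ satisfies $\mathbb E\|f\|_2^2\ge c\sigma^2n/\log n$.*

*Proof.* Let $\mu=(\max T+\min T)/2$, and let the maximum occur at $t^*$. It is classical that $\mu\sqrt{\log n}/\sigma$ tends to a nondegenerate logistic law. Also, $t^*$ is uniform and independent of $\mu$. So, with probability at least $c$, we have $\mu\ge\sigma/\sqrt{\log n}$ and $t^*\ge n/2$. Comparing $f$ with the constant $\mu$ gives $f_{t^*}\ge\mu$, and $f$ is nonincreasing. ∎

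## 3. General norms

We now drop all symmetry. The fit must decide, at about $\log n$ time scales, in which direction the rate should move. Lemma 2 shows that quasiconvexity ties these decisions together. A second moment argument in the manner of Ingster [9] then gives the lower bound.

Put $s_z(T)=1$ if every best approximation to $T$ from $V_z$ has a positive coefficient of $\mathfrak e'(z)$. Put $s_z(T)=-1$ if that coefficient is always negative, and $s_z(T)=0$ otherwise. The first two conditions define open sets of data.

**Lemma 2.** *For a TAC norm and almost every $T$, the nonzero values of $z\mapsto s_z(T)$ change sign at most once.*

*Proof.* Take $T$ and $\kappa$ as in Lemma 1, and suppose that $s_z(T)\ne0$. Let $f=a\mathfrak e(z)+b\mathbf 1$ attain $E_T(z)$. Let $g$ be a best approximation from $V_z$, with coefficient $\beta$ of $\mathfrak e'(z)$. Then $\Delta=E_T(z)-\|T-g\|>0$.

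By convexity, $f+\delta(g-f)$ has error at most $E_T(z)-\delta\Delta$ for $0<\delta<1$. Up to $O(\delta^2)$, this vector is a combination of $\mathbf 1$ and $\mathfrak e(z+\delta\beta/a)$. So $E_T$ strictly decreases when we leave $z$ in the direction $\kappa s_z(T)$. Quasiconvexity forbids points $z<z'$ at which these directions are left and right, respectively. ∎

**Theorem 2.** *For all sufficiently large $n$, every TAC norm on $\mathbb R^n$ satisfies $\rho\ge c\log\log n$.*

*Proof.* Assume that $\rho<\infty$. For $1\le j\le J=\lfloor\log_2(n/3)\rfloor$, let $z_j=1-2^{-j}$ and $v_j=2^{-3j/2}\mathfrak e'(z_j)$. We have $\|v_j\|_1\le2^{j/2}$ and $\|v_j\|_\infty\le C2^{-j/2}$, so
$$0\le v_i\cdot v_j\le C2^{-|i-j|/2}.\tag{2}$$

Restrict $2^{-j/2}\mathbf 1$, $2^{-j/2}\mathfrak e(z_j)$ and $v_j$ to $t\le3\cdot2^j$. Their Gram matrix is nonsingular for each $j$, and it converges to that of $1,e^{-x},xe^{-x}$ in $L^2[0,3]$. Hence the coefficient of $v_j$ in any $g\in V_{z_j}$ has modulus at most $C\|g\|_2$.

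In the sequence $s_{z_1}(T),\dots,s_{z_J}(T)$, replace the zeros by signs, using a fixed rule that adds no sign change. Call the result $S_1(T),\dots,S_J(T)$. Adding $\pm\lambda v_j$ to the data adds the same vector to every best approximation from $V_{z_j}$. Taking $\lambda^2=C(\rho+1)$, Markov's inequality gives
$$\mathbb P\big(S_j(\xi\pm\lambda v_j)=\pm1\big)\ge0.9.\tag{3}$$

By Lemma 2, $\sum_j\mathbb P(S_j(\xi)\ne S_{j+1}(\xi))\le1$. Let $L=\lfloor\sqrt J\rfloor$. There is then a block $B$ of $L$ consecutive indices on which all the $S_j(\xi)$ agree, except on an event of probability at most $1/L$. Let $S$ be the first function $S_j$ of this block.

Suppose that $e^{C_1\lambda^2}/L\le c_1$, with $C_1$ large and $c_1$ small. By the Cauchy–Schwarz inequality, the exceptional event has probability at most $L^{-1/2}e^{\lambda^2\|v_j\|_2^2/2}\le0.1$ under the law of $\xi\pm\lambda v_j$. So (3) holds for every $j\in B$ with $S$ in place of $S_j$ and $0.8$ in place of $0.9$.

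Fix one of the two signs and average the laws of $\xi\pm\lambda v_j$ over $j\in B$. By (2), the density of this average with respect to the law of $\xi$ has variance
$$L^{-2}\sum_{i,j\in B}\big(e^{\lambda^2v_i\cdot v_j}-1\big)\le Ce^{C\lambda^2}/L\le0.01 .$$
Therefore $\mathbb P(S(\xi)=1)\ge0.7$ and $\mathbb P(S(\xi)=-1)\ge0.7$, which is impossible. We conclude that $\lambda^2\ge c\log L-C$. ∎

## 4. Half differences

Here we show that $\Phi$ preserves the rule of signs for decays. We use the classical facts that Pascal and Bernstein matrices are totally nonnegative and that Cauchy matrices with positive increasing nodes are totally positive [10].

An *ordered system* is a list of at most $n-1$ vectors of the following form. For some increasing sequence of points $z\in[0,1]$, it lists $\mathfrak u(z),\mathfrak u'(z),\dots,\mathfrak u^{(r)}(z)$, where $r\ge0$ may depend on $z$. It may end with $\mathbf 1$.

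**Lemma 3.** *If $v_1,\dots,v_\ell$ is an ordered system, all the $\ell\times\ell$ minors of $(\Phi v_1,\dots,\Phi v_\ell)$ are positive.*

*Proof.* Consider the basis $N_{n-1},\dots,N_0$, in this order, where $(N_j)_t=\binom{n-t}{j}$. The binomial theorem gives
$$\mathbf 1=N_0,\qquad \mathfrak u(z)=\sum_{j=1}^{n-1}z^{n-1-j}(1-z)^{j-1}N_j .$$
Let $B$ be the coefficient matrix of the system. Without derivatives, $B$ is a Bernstein matrix, possibly followed by a diagonal block $(1)$, so its maximal minors are nonnegative. Limits of divided differences extend this to systems with derivatives. Hermite interpolation in degree $n-2$ shows that $B$ has rank $\ell$.

In the variable $y=n-t$, the generating function of $N_j$ is $x^j(1-x)^{-j-1}$, and $H$ multiplies it by $(1-x)^{1/2}$. Hence
$$(HN_j)_t=\frac{\Gamma(y+\frac12)}{y!}\binom yj\frac{j!}{\Gamma(j+\frac12)} .$$
So $P=(HN_{n-1},\dots,HN_0)$ is a positively rescaled Pascal matrix with both rows and columns reversed. It is invertible and totally nonnegative.

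Finally, $w(s/\tau)=s\tau^{M-1}/(\tau^M+s^M)$, so $\Phi=WH$, where $W$ is a positively rescaled Cauchy matrix. By the Cauchy–Binet formula, the maximal minors of $PB$ are nonnegative and not all zero, and those of $WPB$ are positive. ∎

Let $f\ne T$. We call $i$ an *extremal index* if $|\Phi(T-f)_i|=\|T-f\|_M$. List these indices increasingly and group them into maximal runs on which $\Phi(T-f)$ has one sign. The signs of the runs form an alternating sequence $\epsilon_1,\dots,\epsilon_\ell$, the *pattern* of $f$.

**Lemma 4.** *Let $g\ne f$ and $\|T-g\|_M\le\|T-f\|_M$. Suppose that $g-f$ is written in an ordered system without derivatives. Then its coefficients contain a subsequence with strict signs $\epsilon_1,\dots,\epsilon_\ell$.*

*Proof.* Choose an index $i_r$ in each run. Then $\epsilon_r\Phi(g-f)_{i_r}\ge0$. Group the nonzero coefficients into $p$ maximal blocks of one sign. If $p>\ell$, we are done.

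Otherwise write $g-f=\sum_{r\le p}\kappa_rg_r$, where $\kappa_r=\pm1$ and $g_r$ is a positive combination of the vectors in the $r$th block. By Lemma 3 and multilinearity, $(\Phi g_1,\dots,\Phi g_p)$ is totally positive. The inverse of a totally positive matrix has checkerboard signs. Using the rows $i_1,\dots,i_p$, we get $\kappa_r=\epsilon_r$. If $p<\ell$, the rows $i_2,\dots,i_{p+1}$ would give $\kappa_r=-\epsilon_r$. So $p=\ell$. ∎

**Lemma 5.** *For every ordered system $v_1,\dots,v_\ell$ there is $d=\sum\beta_rv_r$ with these properties:*

1. *Any curve $f+\delta d+o(\delta)$ has smaller error than $f$ for small $\delta>0$.*
2. *If deleting $v_r$ leaves an ordered system, then $\beta_r$ has sign $\epsilon_r$.*

*Proof.* Let $K_i$ be the rows of $(\Phi v_1,\dots,\Phi v_\ell)$, and let $i_r$ be the last index of the $r$th run. Define $d$ by expanding along the first row in
$$(\Phi d)_i=\epsilon_1\det\big(K_i;\ K_{i_1}+K_{i_1+1};\ \dots;\ K_{i_{\ell-1}}+K_{i_{\ell-1}+1}\big).$$
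Let $i$ belong to the $r$th run, and expand by multilinearity. Each determinant is zero or has sign $(-1)^{r-1}$. The one with rows $i_1,\dots,i_{r-1},i,i_r+1,\dots,i_{\ell-1}+1$ is nonzero. So $\Phi d$ has the sign of $\Phi(T-f)$ at every extremal index, which proves the first property. The second is Lemma 3 applied to the cofactors. ∎

## 5. General datasets

In this section $T$ is arbitrary, $M\ge3$ and $n\ge2m+2$. Proposition 2 turns any competitor into a small improving change of the parameters. It allows some rates to be frozen, which is what the nested searches in Theorem 3 require.

In (1) we have $b=f_n$ and $\sum a_i=f_1-f_2$. Hence, when all $a_i\ge0$, the sublevel sets of the error are compact in the parameters.

**Proposition 2.** *Let $0\le j<m$ and freeze $0=z_0\le z_1\le\dots\le z_j$. Minimize $\|T-f\|_M$ over $b\in\mathbb R$, $a_1,\dots,a_m\ge0$ and $z_{j+1},\dots,z_m\in[z_j,1]$. If $f$ comes from a local minimizer, then every feasible $g\ne f$ has strictly larger error.*

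*Proof.* Suppose that some feasible $g\ne f$ is at least as good. Then $f\ne T$. After collecting equal rates, $g-f$ has at most $2m+1\le n-1$ terms. By Lemma 4, we can select $\ell$ of them whose signs are the pattern of $f$. A negative term $\mathfrak u(z)$ has positive amplitude in $f$, and a positive one has positive amplitude in $g$.

Call the summands of $f$ with index greater than $j$ *free*. Let $J=[z_j,1]$ if $j=0$ or if a free summand of positive amplitude has rate $z_j$. Otherwise let $J=(z_j,1]$. The selected terms with rates outside $J$, and the term $\mathbf 1$, will be kept as they are.

Let $\zeta_1<\dots<\zeta_p$ be the rates in $J$ of the negative selected terms. Each is the rate of a free summand of positive amplitude. Since signs alternate, there are at most $p+1$ positive selected terms in $J$. If there are at most $p$, pair each with a different adjacent negative term in $J$. If there are $p+1$, one of the following holds:

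- (i) A free summand of positive amplitude has a rate $\zeta\notin\{\zeta_1,\dots,\zeta_p\}$.
- (ii) A free summand has amplitude zero.
- (iii) Two free summands of positive amplitude share a rate $\zeta_r$.

Indeed, otherwise there are exactly $p$ free summands, with rates $\zeta_r>z_j$. Then $j=0$ or $J=(z_j,1]$, so $g$ has at most $p$ rates in $J$, a contradiction.

In case (i), replace the positive term lying in the same component of $J\setminus\{\zeta_1,\dots,\zeta_p\}$ as $\zeta$ by $\mathfrak u(\zeta)$. If (i) fails and (ii) holds, first move the rate of that summand slightly, to a point $\zeta\in J\setminus\{\zeta_1,\dots,\zeta_p\}$. This preserves $f$ and local minimality, and we proceed as in (i). In the remaining case, replace the three terms with signs $+,-,+$ centred at $\zeta_r$ by $\mathfrak u(\zeta_r),\mathfrak u'(\zeta_r),\mathfrak u''(\zeta_r)$. In all three cases, the other selected terms in $J$ split into adjacent pairs.

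Replace each pair containing $\zeta_r$ by $\mathfrak u(\zeta_r),\mathfrak u'(\zeta_r)$. We now have an ordered system of length $\ell$. Let $d$ be given by Lemma 5. We check that it can be followed within the constraints.

- A vector $\mathfrak u(z)$ has a negative coefficient only if its amplitude in $f$ is positive. So the changes of amplitude are feasible.
- In a pair, the coefficient $\beta$ of $\mathfrak u'(\zeta_r)$ has the sign of the second term of the pair. It therefore points from $\zeta_r$ towards the paired positive term. We move a free summand of amplitude $a>0$ from $\zeta_r$ to $\zeta_r+\delta\beta/a\in J$.
- In the triple, $\zeta_r$ is interior to $J$ and the coefficient $\beta''$ of $\mathfrak u''(\zeta_r)$ is positive. Let $a,\tilde a$ be the two amplitudes and $\beta'$ the coefficient of $\mathfrak u'(\zeta_r)$. Move both rates by $\delta\beta'/(a+\tilde a)$, and then by $h\sqrt\delta/a$ and $-h\sqrt\delta/\tilde a$, where $h^2(1/a+1/\tilde a)=2\beta''$.

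These changes produce $f+\delta d+o(\delta)$, contradicting local minimality. ∎

**Theorem 3.** *Let $n\ge2m+2$, $M\ge3$ and $T\in\mathbb R^n$, and measure the error with $\|\cdot\|_M$.*

1. *There is a unique best approximation $\hat f\in\mathcal E_m^+$. Every local minimizer over the parameters in (1), with $a_i\ge0$, yields $\hat f$.*
2. *Freeze $0=z_0\le z_1\le\dots\le z_j$, with $j<m$. For $z\in[z_j,1]$, let $E(z)$ be the least error with $z_{j+1}=z$, the later rates in $[z,1]$, and all $a_i\ge0$. Then the minimizers of $E$ form an interval. To its left $E$ strictly decreases, and to its right $E$ strictly increases.*
3. *If the amplitudes may have any sign, a local minimizer with nonzero amplitudes and $m$ distinct rates in $(0,1)$ yields the unique best approximation from $\mathcal E_m$.*

*Proof.* The first part follows from compactness and Proposition 2 with $j=0$.

For the second, a local minimizer of $E$ gives a local minimizer in Proposition 2, because the least free rate depends continuously on the parameters. It therefore gives the unique optimal vector $f$ of that problem.

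If $f$ needs $m-j$ rates besides the frozen ones, then $E$ has only one minimizer. Otherwise its minimizers fill the interval from $z_j$ to the least such rate, or to $1$ if there is none. Now let $z<z'$ lie to the left of this interval, and suppose that $E(z)\le E(z')$. By compactness, $E$ attains its minimum over $[z_j,z']$ at a point smaller than $z'$. That point is a local minimizer outside the interval, which is impossible. The right side is similar.

For the third, suppose that $g\ne f$ is at least as good. Lemma 4 gives $\ell\le2m+1$. Apply Lemma 5 to the first $\ell$ vectors of $\mathfrak u(z_1),\mathfrak u'(z_1),\dots,\mathfrak u(z_m),\mathfrak u'(z_m),\mathbf 1$, with the rates in increasing order. All these directions are feasible, so $f$ is not locally optimal. ∎

By the second part, keeping the interval between the neighbours of a best grid point always retains a minimizer. Thus TAC applies at every level of the nested search, and the innermost problem is a linear program. The cost of this nesting grows exponentially with $m$.

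**Corollary 1.** *For $n\ge4$, $\|\cdot\|_M$ is a TAC norm.*

*Proof.* We may assume that $T$ is not constant. By Lemma 5, the pattern of the best constant has length at least $2$. By Lemma 4, a vector $a\mathfrak u(z)+b\mathbf 1$ can improve on it only if $a$ has sign $\epsilon_1$. So $E_T$ is the function $E$ of Theorem 3 for $m=1$ and the data $\epsilon_1T$. ∎

**Remark 3.** For $n\ge5$, no norm gives a unique local minimizer on the closure of $\mathcal E_2$ for all data. To see this, use as linear coordinates $b$ and the moments of orders $0,\dots,n-2$ of $\sum a_i\delta_{z_i}$ about $1/2$. Let $T$ have moments $1,0,-2\lambda^2,0,\dots,0$, with $\lambda>0$ small.

Both measures $2\delta_{1/2\pm\lambda}-\delta_{1/2\pm2\lambda}$ lie in a closed ball of radius $O(\lambda^3)$ about $T$. In that ball the normalized variance $V$ is negative. For two real atoms, the normalized third central moment $S$ satisfies $S^2+4V^3\ge0$, so $S\neq0$ there. The sign of $S$ splits the sublevel set into two nonempty compact pieces, and each contains a local minimizer.

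## 6. Euclidean error

Next we show that $\|\cdot\|_M$ controls the Euclidean norm of a sum of decays. The comparison passes through the multiresolution norm
$$[r]=\max_I|I|^{-1/2}\Big|\sum_{t\in I}r_t\Big|,$$
where $I$ runs over the integer intervals in $[1,n]$, see [11]. Lemmas 6 to 8 bound $\|f\|_2$ by $[f]$, Lemma 9 bounds $[f]$ by $\|f\|_M$, and Lemma 10 gives the opposite comparison.

In Lemmas 6 to 8, $f_t=\sum_{i=1}^pc_iz_i^{t-1}$ for $t\in\mathbb Z$, with real $c_i$ and distinct $z_i\in(0,1]$. Norms are taken over $1\le t\le n$ unless stated otherwise. The first lemma follows the method of Halász and Kós [12,13].

**Lemma 6.** *For every integer $L\ge1$, we have $f_t^2\le Cp^2L^{-1}\sum_{j=0}^{L-1}f_{t-j}^2$. In particular, $|f_t|\le Cp\,t^{-1/2}\|f\|_2$ for $1\le t\le n$.*

*Proof.* We may assume that $L>4p^2$. Let $d=\lfloor(L-1)/p\rfloor\ge L/(2p)$. Halász's lemma [12] provides a polynomial $R$ of degree at most $d$ with $R(0)=1$, $R(1)=0$ and $|R|\le e^{2/d}$ on the unit disc.

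The polynomial $\prod_iR(z_ix)=\sum Q_jx^j$ vanishes at each $1/z_i$, so $f_t=-\sum_{j=1}^{L-1}Q_jf_{t-j}$. Parseval's identity gives $\sum_{j\ge1}|Q_j|^2\le e^{4p/d}-1\le Cp^2/L$. Now apply the Cauchy–Schwarz inequality. ∎

**Lemma 7.** *Let $\Theta$ consist of $n$ and the numbers $1/(1-z_i)$ with $z_i<1$. For some $K\le Cp^4$, at least half of $\|f\|_2^2$ is carried by $\bigcup_{\theta\in\Theta}[\theta/K,2K\theta]$.*

*Proof.* For an integer $t\in[1,n]$, let $L=L(t)=\min_{\theta\in\Theta}\max\{t/\theta,\theta/t\}$. We claim that
$$\sum_{t\le s<2t,\ s\le n}f_s^2\le Cp^3L^{-1}\|f\|_2^2.\tag{4}$$
We may assume that $L$ exceeds a large multiple of $p^3$. Note that $n\ge tL$. Write $f=g+h$, where $g$ has the rates with $1-z_i\ge L/t$, and $h$ has those with $1-z_i\le1/(tL)$. Put $A=\|g\|_{\ell^2(\mathbb N)}$ and $B=\|h\|_2$.

The series $\sum_{s\ge1}g_sx^s$ lies in the span of the orthonormal Takenaka–Malmquist functions
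$$x\,\frac{\sqrt{1-z_j^2}}{1-z_jx}\prod_{i<j}\frac{x-z_i}{1-z_ix},$$
formed with the rates of $g$. On the unit circle, their logarithmic derivatives have modulus at most $2pt/L$. Hence $\sum s^2g_s^2\le p(2pt/L)^2A^2$, and so $\sum_{s\ge t}g_s^2\le4p^3L^{-2}A^2$.

For $h$, let $\gamma=1-1/(tL)$. The sequence $s\mapsto\gamma^sh_{-s}$ has rates $\gamma/z_i\le1$. Apply Lemma 6 to it with windows of length $\lfloor tL/2\rfloor$. Since $1\le\gamma^{-s}\le4$ for $0\le s\le tL$, we get $\sum_{1\le s<2t}h_s^2\le Cp^2L^{-1}B^2$.

Thus $g$ has norm at most $\delta A$ on $[t,\infty)$, and $h$ has norm at most $\delta B$ on $[1,2t)$, where $\delta^2=Cp^3/L\le1/16$. Restricting $f$ to $[1,t)$ and to $[t,n]$ gives
$$\|f\|_2\ge(1-\delta)A-\delta B,\qquad \|f\|_2\ge(1-\delta)B-\delta A.$$
So $A+B\le4\|f\|_2$. The norm of $f$ on $[t,2t)$ is at most $\delta(A+B)$, which proves (4).

The sum of $1/L(t)$ over the powers of two with $L(t)>K$ is at most $4(p+1)/K$. By (4), a suitable $K\le Cp^4$ leaves at most half of $\|f\|_2^2$ in those windows. The other windows lie in the stated union. ∎

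**Lemma 8.** $\|f\|_2^2\le Cp\log(2p)\,[f]^2$.

*Proof.* Normalize $[f]=1$, so that $\|f\|_2\ge1$. As functions of a real variable, $f$ and $f'$ have fewer than $p$ zeros each, unless they vanish identically. So the part in $[1,n]$ of the set in Lemma 7 splits into at most $3p+1$ integer intervals $[\alpha,\beta]$ on which $f$ is monotone and of one sign. They satisfy $\sum\log(\beta/\alpha)\le Cp\log(2p)$.

On such an interval, the $j$ largest values of $|f|$ are consecutive, so the $j$th is at most $j^{-1/2}$. By Lemma 6, we also have $f_t^2\le X/\alpha$ there, with $X=Cp^2\|f\|_2^2\ge1$. The interval therefore contributes at most
$$\sum_{j\le\beta}\min\{1/j,X/\alpha\}\le2+\log X+\log(\beta/\alpha).$$
Adding, we obtain $\|f\|_2^2\le Cp\,(\log(2p)+\log\|f\|_2)$, which implies the statement. ∎

**Lemma 9.** *If $r\in\mathbb R^n$ and $|r_s|\le Bs^{-1/2}$ for all $s$, then $[r]\le C\|r\|_M+CB/\sqrt M$.*

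*Proof.* Put $G_0=0$ and $G_i=i^{-1}\sum_{s\le i}s(Hr)_s$, so that
$$(Hr)_s=G_s-G_{s-1}+G_{s-1}/s .$$

We first bound $[r]$ by $\|G\|_\infty$. The coefficients $h_j$ of $(1-x)^{-1/2}$ decrease and satisfy $0<h_j\le(j+1)^{-1/2}$. Inverting $H$ gives
$$\sum_{t\in I}r_t=\sum_s\psi_s(Hr)_s,\qquad \psi_s=\sum_{t\in I,\ t\le s}h_{s-t}.$$
The sequence $\psi$ increases and then decreases, and $\max\psi\le2\sqrt{|I|}$. Moreover, $\sum_s\psi_s/s\le C\sum_{t\in I}t^{-1/2}\le C\sqrt{|I|}$. Summation by parts yields $[r]\le C\|G\|_\infty$.

It remains to compare $G$ with $\Phi r$. Let $\tau=i+1/2$. Put $v_s=w(s/\tau)-(s/\tau)\mathbf 1_{s<\tau}$ for $s\ge1$, and $v_s=0$ for $s\le0$. Extend $r$ by zero. For $j\ge1$ we have $-j^{-3/2}\le\eta_j<0$, and these coefficients add up to $-1$. Hence
$$(\Phi r)_i-\frac i\tau G_i=\sum_{j\ge1}|\eta_j|\sum_{s\ge1}(v_s-v_{s-j})r_s.\tag{5}$$

We have $|v_s|\le(s/\tau)^{M+1}$ for $s<\tau$, and $|v_s|\le(s/\tau)^{1-M}$ for $s>\tau$. After multiplication by $s^{-1/2}$, both bounds are convex in $s$. Comparing with the integrals over $[s-\frac12,s+\frac12]$ gives
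$$\sum|v_s|s^{-1/2}\le C\sqrt\tau/M.$$
Also, $v$ has total variation at most $2$, and $|v_s-v_{s-1}|\le C/\tau$ for $s<\tau/2$. So $\sum|v_s-v_{s-1}|s^{-1/2}\le C/\sqrt\tau$. Since the weight $s^{-1/2}$ decreases, the modulus of (5) is at most
$$CB\sum_{j\ge1}j^{-3/2}\min\{\sqrt\tau/M,\ j/\sqrt\tau\}\le CB/\sqrt M .\qquad∎$$

**Lemma 10.** *For real $\tau\ge1$, let $\phi_\tau=H^{\mathsf T}(w(s/\tau))_{s=1}^n$. Then $\|\phi_\tau\|_2^2\le C\log M$ and $\|\tau\partial_\tau\phi_\tau\|_2^2\le CM^3$. In particular, $\|r\|_M\le C\sqrt{\log M}\,\|r\|_2$.*

*Proof.* Let $v\in\ell^2(\mathbb Z)$ vanish for $s\le0$, and write $(\nabla v)_s=v_s-v_{s-1}$. The vector $H^{\mathsf T}(v_1,\dots,v_n)$ is a restriction of the convolution $\eta*v$. Its squared norm is therefore at most
$$\frac1{2\pi}\int_{-\pi}^{\pi}|1-e^{i\omega}|\,|\hat v(\omega)|^2\,d\omega\le\|v\|_2\|\nabla v\|_2.\tag{6}$$

For $v_s=w(s/\tau)$ we have $\|v\|_1\le C\tau$, $\|\nabla v\|_1\le2$ and $\|\nabla v\|_2^2\le CM/\tau$. Use these three bounds on the ranges $|\omega|\le1/\tau$, $1/\tau<|\omega|\le M/\tau$ and $|\omega|>M/\tau$, respectively. The contributions to the integral are at most $C$, $C\log M$ and $C$.

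For the derivative, take $v_s=w_1(s/\tau)$ with $w_1(x)=xw'(x)$. Since $|w_1|\le CMw$ and $|xw_1'|\le CM^2w$, we get $\|v\|_2\le CM\sqrt\tau$ and $\|\nabla v\|_2\le CM^2/\sqrt\tau$. Now apply (6). ∎

**Theorem 4.** *There is an absolute constant $C_0\ge3$ such that, whenever $M\ge C_0m^4$,*
$$\|f-g\|_2\le C\sqrt{m\log(2m)}\,\|f-g\|_M\qquad(f,g\in\mathcal E_m).\tag{7}$$
*If also $n\ge2m+2$, then for every dataset the fit $\hat f$ of Theorem 3 satisfies*
$$\|T-\hat f\|_2\le C\sqrt{m\log(2m)\log M}\ \min_{g\in\mathcal E_m^+}\|T-g\|_2 .$$

*Proof.* By continuity, we may assume that $r=f-g$ is a sum of $p\le2m+1$ terms with rates in $(0,1]$. Lemmas 6, 8 and 9 give
$$\|r\|_2\le C\sqrt{m\log(2m)}\,\big(\|r\|_M+m\|r\|_2/\sqrt M\big).$$
For large $C_0$, the last term is absorbed by the left side, and (7) follows. For the second statement, combine (7) with $\|\hat f-g\|_M\le2\|T-g\|_M$ and Lemma 10. ∎

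## 7. Noisy data

We finish with the model $T=f+\sigma\xi$, where $f\in\mathcal E_m^+$ and $\xi\sim N(0,I_n)$. Its minimax risk is
$$R^*=\inf_{\tilde f}\ \sup_{f\in\mathcal E_m^+}\mathbb E\|\tilde f-f\|_2^2,$$
where the infimum runs over all estimators. We need the size of the noise in the new norm and a lower bound for $R^*$. As before, $n\ge2m+2$.

**Lemma 11.** $\mathbb E\|\xi\|_M^2\le C\log M\,\log(M\log n)$.

*Proof.* Let $X(y)=\phi_{\exp y}\cdot\xi$ for $0\le y\le Y=\log(n+1)$. Take a grid of mesh $\delta=1/(M^3Y)$. Then
$$\|\xi\|_M^2\le2\max_{\text{grid}}X^2+2\delta\int_0^YX'(y)^2\,dy .$$
By Lemma 10, the last term has expectation at most $C$. The maximum runs over at most $CM^3Y^2$ centred Gaussian variables of variance at most $C\log M$, which gives the stated bound. ∎

**Lemma 12.** $R^*\ge c\sigma^2m\log(2+m^{-1}\log n)$.

*Proof.* Fixing $m$ distinct rates shows that $\mathcal E_m^+$ contains arbitrarily large balls of an $(m+1)$-dimensional subspace. So $R^*\ge(m+1)\sigma^2$. This suffices unless $J=\lfloor\log_{169}n\rfloor$ exceeds a large multiple of $m$.

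In that case, let $v_j$ be $\mathfrak e(1-169^{-j})$ normalized in $\ell_2$, for $1\le j\le J$. Summing geometric series gives $0\le v_i\cdot v_j\le3\cdot13^{-|i-j|}$. So the Gram matrix of these vectors has its spectrum in $[1/2,3/2]$.

By the Varshamov–Gilbert bound [14, Chapter 4], there are at least $\exp(cm\log(J/m))$ subsets $S\subset\{1,\dots,J\}$ of size $m$ whose pairwise symmetric differences have size at least $m/2$. The signals $\lambda\sum_{j\in S}v_j$ belong to $\mathcal E_m^+$, and their squared distances lie between $\lambda^2m/4$ and $3\lambda^2m$. Take $\lambda^2$ to be a small multiple of $\sigma^2\log(J/m)$ and apply Fano's inequality. ∎

**Theorem 5.** *Let $n\ge2m+2$ and $M=C_0m^4$. Then*
$$\sup_{f\in\mathcal E_m^+}\mathbb E\|\hat f-f\|_2^2\le C\sigma^2m\log^2(2m)\log(2m\log n)\le C'\log^3(2m)\,R^*,$$
*with $C'$ an absolute constant. For fixed $m$, both risks have order $\sigma^2\log\log n$ as $n\to\infty$. Moreover, for large $n$,*
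$$c\log\log n\le\inf\{\rho:\text{TAC norms on }\mathbb R^n\}\le C\log\log n,$$
*and $\|\cdot\|_{C_0}$ attains the upper bound.*

*Proof.* Optimality gives $\|\hat f-f\|_M\le2\sigma\|\xi\|_M$, so the first inequality follows from (7) and Lemma 11. The second follows from Lemma 12 and
$$\log(2m\log n)\le2\log(2m)+\log(2+m^{-1}\log n).$$
The same bounds give the order for fixed $m$.

The lower bound for $\rho$ is Theorem 2. For the upper bound, $\|\cdot\|_{C_0}$ is a TAC norm by Corollary 1. Every vector of $V_z$ is a limit of differences of elements of $\mathcal E_1$, so (7) applies to it. Hence a best approximation $g\in V_z$ to $\xi$ satisfies
$$\|g\|_2\le C\|g\|_{C_0}\le2C\|\xi\|_{C_0},$$
and Lemma 11 finishes the proof. ∎
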